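# A SHORT PROOF OF ASYMPTOTIC EXACTNESS FOR MATRIX SUM OF SQUARES RELAXATIONS

Claude

*Autonomous unpublished manuscript*

Abstract: Robust Semi-Definite Programs (SDPs) with polynomial data can be approximated by sum-of-squares (sos) relaxations. Hol and Scherer proved that these relaxations are asymptotically exact if the polynomial matrix inequality describing the uncertainty satisfies an archimedean constraint qualification. We give a short, self-contained proof under the same hypothesis. It uses two polynomial identities and constructs a worst-case parameter one coordinate at a time, each coordinate being a supremum of real numbers. No scalar Positivstellensatz, Pólya theorem, separation theorem, compactness argument or Zorn's lemma is needed. The proof also shows that the sos multiplier can be taken of the same size as the matrix describing the uncertainty. It gives no degree bounds.

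Keywords: Sum-of-squares (sos), polynomial matrices, Positivstellensatz, robustness, Linear Matrix Inequalities (LMI)

## 1. INTRODUCTION

In robust control one often has to satisfy a matrix inequality for all values of an uncertain parameter at once. Let $F_0(x),\ldots,F_n(x)$ be symmetric $p\times p$ polynomial matrices in $x\in\mathbb R^m$, let $G(x)$ be a symmetric $q\times q$ polynomial matrix, and put

$$F(x,y):=F_0(x)+\sum_{i=1}^n y_iF_i(x),\qquad \mathbf\Delta:=\{x\in\mathbb R^m:\ G(x)\preceq0\}.$$

The associated robust SDP, with optimal value $p_{\rm opt}$, is

$$\begin{array}{ll}\text{infimize}&c^Ty\\ \text{subject to}&F(x,y)\succ0\ \text{ for all }x\in\mathbf\Delta.\end{array}\tag{1}$$

A typical instance is the search for a Lyapunov matrix $Y\succ0$ with $A(x)^TY+YA(x)\prec0$ on $\mathbf\Delta$, where the system matrix $A(x)$ is polynomial.

Hol and Scherer (2005, Theorem 3) showed that, under a constraint qualification, the constraint in (1) can be replaced by an sos identity without changing the optimal value. This is a matrix version of the theorem of Putinar (1993). The proofs known to us follow one of two routes. The first reduces to scalar constraints and relies on a matrix version of Pólya's theorem (Scherer and Hol, 2006; Huang, 2024). The second separates $F$ from the cone of certificates and analyses the extreme positive functionals on that cone (Klep and Schweighofer, 2010; Cimprič, 2011; Cimprič, 2015).

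This paper proves the full theorem by a shorter route, which has two ingredients:

- a Taylor estimate that holds within the cone of certificates, and
- the fact that, if $\lambda$ is the supremum of the certified lower bounds of a matrix $P$, then the equation $P=\lambda I$ can be adjoined to the cone without creating a contradiction.

Adjoining such equations for $F,x_1I,\ldots,x_mI$, in this order, produces a worst-case parameter, and the theorem follows.

The closest earlier argument is the proof of the scalar representation theorem of Jacobi (2001) in (Marshall, 2008, Chapter 5). The computation behind our second ingredient is borrowed from that proof, where it removes a multiplier that has first been obtained from Zorn's lemma and the theory of semiorderings. Our contribution is the observation that repeating the computation $m+1$ times makes this first part unnecessary, and handles matrices at no extra cost.

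Section 2 introduces the cones and proves the Taylor estimate. Section 3 contains the second ingredient and the main theorem. In Section 4 we compare the argument with earlier ones, and in Section 5 we state the resulting LMI relaxations.

## 2. CONES OF POLYNOMIAL MATRICES

A polynomial matrix is *sos* if it equals $T(x)^TT(x)$ for some polynomial matrix $T(x)$, or equivalently if it is a finite sum of terms $t(x)t(x)^T$ with polynomial vectors $t(x)$. We write $\langle A,B\rangle:=\mathrm{Trace}(A^TB)$ and $I:=I_p$. The *constraint qualification* of Hol and Scherer requires that

$$M-\|x\|^2+\langle\Psi(x),G(x)\rangle=\psi(x)\tag{2}$$

for some $M>0$, some sos polynomial $\psi$ and some $q\times q$ sos matrix $\Psi$.

Let $\mathcal S$ be the space of symmetric $p\times p$ polynomial matrices. Our cone of certificates is

$$\mathcal K:=\{S_0-\langle S_1,G\rangle I:\ S_0\text{ and }S_1\text{ are sos, of sizes }p\times p\text{ and }q\times q\}.$$

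We call a convex cone $\mathcal C$ with $\mathcal K\subseteq\mathcal C\subseteq\mathcal S$ *admissible* if $h^2\mathcal C\subseteq\mathcal C$ for every scalar polynomial $h$, and *proper* if $-I\notin\mathcal C$. The cone $\mathcal K$ itself is admissible. Given an admissible cone, we write

$$A\le B\quad\text{if}\quad B-A\in\mathcal C,$$

and we reserve $\preceq$ for the usual semi-definite order. Inequalities $\le$ can be chained, added, and multiplied by squares of scalar polynomials. For constant matrices, $A\preceq B$ implies $A\le B$, because $B-A$ is then sos. If $\mathcal C$ is proper and $\gamma,\gamma'$ are real, then $\gamma I\le\gamma'I$ implies $\gamma\le\gamma'$.

In the following lemma $\alpha$ runs over multi-indices and $\|E_\alpha\|$ is the spectral norm.

**Lemma 1.** Let $\mathcal C$ be admissible, and let $a\in\mathbb R^m$ and $s>0$ satisfy $(x_i-a_i)^2I\le s^2I$ for $i=1,\ldots,m$. Then every $E=\sum_\alpha(x-a)^\alpha E_\alpha\in\mathcal S$ satisfies

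$$\pm\big(E-E(a)\big)\le\sum_{\alpha\ne0}s^{|\alpha|}\|E_\alpha\|\,I.$$

**Proof.** Let $u=x_i-a_i$, and suppose that $\pm A\le\gamma I$ with $A\in\mathcal S$ and $\gamma\ge0$. All three terms on the right of

$$4s(s\gamma I-uA)=(s+u)^2(\gamma I-A)+(s-u)^2(\gamma I+A)+2\gamma(s^2-u^2)I$$

belong to $\mathcal C$, and the same holds with $-A$ in place of $A$. Hence $\pm uA\le s\gamma I$. Starting from $\pm E_\alpha\le\|E_\alpha\|I$ and applying this $|\alpha|$ times, we get $\pm(x-a)^\alpha E_\alpha\le s^{|\alpha|}\|E_\alpha\|I$. Now sum over $\alpha\neq0$. ∎

If (2) holds, then

$$(M-x_i^2)I=\Big(\psi+\sum_{j\ne i}x_j^2\Big)I-\langle\Psi,G\rangle I\in\mathcal K.$$

So Lemma 1 applies with $a=0$ and $s=\sqrt M$, and shows that in every admissible cone

$$\text{for each }E\in\mathcal S\text{ there is }\gamma>0\text{ with }\pm E\le\gamma I.\tag{3}$$

## 3. EXACTNESS OF THE SOS REFORMULATION

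For $pq\times pq$ matrices $A$ and $B$, partition $A^TB$ into $q\times q$ blocks, and let $\langle A,B\rangle_p$ be the $p\times p$ matrix formed by the traces of these blocks. The reformulation of (1) proposed by Hol and Scherer is

$$\begin{array}{ll}\text{infimize}&c^Ty\\ \text{subject to}&F(x,y)-\epsilon I+\langle S(x),I\otimes G(x)\rangle_p=S_0(x),\\ &\epsilon>0,\ \ S\text{ and }S_0\text{ sos},\end{array}\tag{4}$$

where $S$ has size $pq\times pq$. Its optimal value is denoted by $d_{\rm opt}$. To compare the two problems we need one more lemma, which allows us to adjoin an equation to a proper cone.

**Lemma 2.** Suppose that (2) holds. Let $\mathcal C$ be admissible and proper, and let $P\in\mathcal S$. Then $\lambda:=\sup\{\gamma\in\mathbb R:\ \gamma I\le P\}$ is finite, and

$$\mathcal C':=\{C+h\,(P-\lambda I):\ C\in\mathcal C,\ h\in\mathbb R[x]\}$$

is an admissible and proper cone containing $\mathcal C$.

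**Proof.** All inequalities refer to $\mathcal C$. By (3) we have $\pm P\le\gamma_0I$ for some $\gamma_0$, so $-\gamma_0\le\lambda\le\gamma_0$ because $\mathcal C$ is proper. Put $Q:=P-\lambda I$. Then $0\le Q+\delta I$ for every $\delta>0$.

Clearly $\mathcal C'$ is admissible and contains $\mathcal C$. Suppose that $-I\in\mathcal C'$, which means that $I\le hQ$ for some $h\in\mathbb R[x]$. By (3) we can choose first $s>0$ and then $\delta>0$ so small that

$$sh^2Q\le\tfrac12I,\qquad\delta(1-sh)^2I\le\tfrac s2I.$$

Then

$$\begin{aligned}0\le(1-sh)^2(Q+\delta I)&=Q-2shQ+s^2h^2Q+\delta(1-sh)^2I\\&\le Q-2sI+\tfrac s2I+\tfrac s2I=Q-sI.\end{aligned}\tag{5}$$

Thus $(\lambda+s)I\le P$, contrary to the definition of $\lambda$. ∎

We can now prove the theorem of Hol and Scherer, with the additional equivalent statement (b). The set $\mathbf\Delta$ may be empty, and the optimal values may be infinite.

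**Theorem 3.** Suppose that the constraint qualification (2) holds. For every $y\in\mathbb R^n$ the following statements are equivalent:

(a) $y$ is feasible for (1);

(b) $F(\cdot,y)-\epsilon I\in\mathcal K$ for some $\epsilon>0$;

(c) $y$ is feasible for (4), with suitable $\epsilon$, $S$ and $S_0$.

In particular $p_{\rm opt}=d_{\rm opt}$.

**Proof.** Fix $y$ and abbreviate $F(x,y)$ to $F(x)$.

(b) ⇒ (c). If $F-\epsilon I=S_0-\langle S_1,G\rangle I$ with sos matrices $S_0$ and $S_1$, take $S:=I\otimes S_1$. This matrix is sos, and $\langle S,I\otimes G\rangle_p=\langle S_1,G\rangle I$.

(c) ⇒ (a). Write $S$ as a sum of terms $tt^T$. Cut $t$ into $p$ consecutive pieces $v_1,\ldots,v_p$ of length $q$, and let $V$ be the matrix with these columns. The $(j,k)$ entry of $\langle tt^T,I\otimes G\rangle_p$ is $\mathrm{Trace}(v_jv_k^TG)=v_j^TGv_k$, so this matrix equals $V^TGV$. Hence $\langle S,I\otimes G\rangle_p\preceq0$ on $\mathbf\Delta$, and (4) gives $F\succeq\epsilon I$ there.

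(a) ⇒ (b). By (3), $F+\gamma I\in\mathcal K$ for some $\gamma>0$. If $-I\in\mathcal K$, adding $-(\gamma+1)I$ gives (b) with $\epsilon=1$. So assume that $\mathcal K$ is proper.

Starting from $\mathcal K$, apply Lemma 2 to $P=F,\ x_1I,\ \ldots,\ x_mI$ in turn, each time with the cone produced by the previous step. Call the resulting suprema $\lambda,a_1,\ldots,a_m$, and put $a:=(a_1,\ldots,a_m)$. Since $F$ was treated first,

$$\lambda=\sup\{\gamma:\ F-\gamma I\in\mathcal K\},\tag{6}$$

and it suffices to prove $\lambda>0$.

From now on $\le$ between matrices refers to the last cone. This cone is proper, and it contains all scalar polynomial multiples of $F-\lambda I$ and of each $(x_i-a_i)I$. In particular

$$F\le\lambda I,\qquad(x_i-a_i)^2I\le0,\quad i=1,\ldots,m.$$

Lemma 1 therefore applies at $a$ with every $s>0$. Taking $s$ small, we get $E(a)\le E+\delta I$ for all $E\in\mathcal S$ and $\delta>0$. If $E\le\gamma I$, it follows that $\lambda_{\min}(E(a))I\le E(a)\le(\gamma+\delta)I$ for all $\delta>0$. As the cone is proper, we conclude that

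$$E\le\gamma I\quad\Longrightarrow\quad\lambda_{\min}(E(a))\le\gamma.\tag{7}$$

For every $v\in\mathbb R^q$ we have $(v^TGv)I=\langle vv^T,G\rangle I\le0$ by the definition of $\mathcal K$, so (7) gives $v^TG(a)v\le0$. Hence $a\in\mathbf\Delta$. Applying (7) to $F\le\lambda I$ and using (a), we obtain

$$\lambda\ge\lambda_{\min}(F(a))>0.\qquad∎$$

**Remark.** The elements of $\mathcal K$ are positive semi-definite on $\mathbf\Delta$. If $\mathbf\Delta$ is nonempty, then $\mathcal K$ is therefore proper, and (6) gives $\lambda\le\lambda_{\min}(F(x))$ for all $x\in\mathbf\Delta$. So the point $a$ constructed in the proof minimizes $\lambda_{\min}(F(x))$ over $\mathbf\Delta$, and the minimum is $\lambda$.

If $G=\mathrm{diag}(g_1,\ldots,g_q)$, then $\langle S_1,G\rangle=\sum_i\sigma_ig_i$, where the diagonal entries $\sigma_i$ of $S_1$ are sos polynomials. Statement (b) then says that $F-\epsilon I+\sum_i\sigma_ig_iI$ is sos. Two earlier results are thus special cases of Theorem 3:

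- the representation for diagonal constraints (Hol and Scherer, 2005, Theorem 2), on which the original proof is built;
- for $p=1$, the theorem of Putinar (1993), with its hypothesis in the form (2).

## 4. COMPARISON WITH EARLIER PROOFS

Apart from elementary facts about constant symmetric matrices, the proof above uses only the least upper bound property of $\mathbb R$. In this section we describe which steps of the earlier proofs it keeps and which it avoids.

The argument in (Hol and Scherer, 2005) takes the diagonal case as given, with a reference to (Scherer and Hol, 2004). It appends a ball constraint to $G$, selects finitely many scalar constraints $v_i^TGv_i\le0$ by a compactness argument, and reassembles the multipliers. The diagonal case needs a proof of its own. On the constructive route one adds a penalty term that makes $F$ positive definite on a simplex, applies the matrix Pólya theorem of (Scherer and Hol, 2006), and converts the resulting products of linear polynomials into certificates. See (Huang, 2024) for matrices and (Schweighofer, 2005; Averkov, 2013) for scalars. None of these steps occurs here. Once (3) is established, $G$ enters the implication (a) ⇒ (b) only in the line that verifies $a\in\mathbf\Delta$.

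Klep and Schweighofer (2010) also start from the boundedness property (3). They obtain an extreme positive functional from a separation theorem and the theorems of Tychonoff and Krein–Milman. They then show that it has the form $E\mapsto w^TE(a)w$, using the Gelfand–Naimark–Segal construction, the spectral theorem and the representation theory of matrix algebras. Cimprič (2011; 2015) proves more general results by showing that extreme functionals factorize. The second of these papers treats weak quadratic modules, which, like our cones, need not be closed under matrix congruences. We therefore claim no priority for statement (b). In the present proof, Lemma 2 and the implication (7) replace both the construction of the functional and its identification. Lemma 1 is a quantitative form of the standard proof of (3); compare (Averkov, 2013, Lemma 6).

The scalar proof in (Marshall, 2008, Chapter 5) has two parts. The first uses Zorn's lemma to pass to a maximal proper quadratic module, shows that this module orders the ring totally, and shows that the associated Dedekind cuts define a ring homomorphism to $\mathbb R$. For a polynomial $f$ that is positive on $\mathbf\Delta$, this yields an sos polynomial $h$ such that $hf-1$ has a certificate. The second part removes $h$, essentially by the computation (5). We keep this computation and the idea of defining coordinates by cuts. Because (5) is valid for any polynomial $h$ and any $Q\in\mathcal S$ whose certified lower bounds have supremum zero, it can be applied to the coordinates as well as to $F$. Maximal modules, total orders and the proof of multiplicativity are then no longer needed.

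The constructive proofs do give something that ours does not, namely bounds on the degrees of the certificates. Such bounds are proved in (Huang, 2024) for matrices, and optimal rates for the scalar case are announced in (Taveira Blomenhofer *et al.*, 2026).

## 5. APPLICATION TO LMI RELAXATIONS

Let $u_k(x)$ be the column of all monomials of degree at most $k$, and let $n_k$ be its length. Denote by $d_k$ the infimum of $c^Ty$ over all $y$, $\epsilon>0$, $W_0\succeq0$ and $W_1\succeq0$ such that

$$F(x,y)-\epsilon I+\big\langle(I_q\otimes u_k)^TW_1(I_q\otimes u_k),\,G\big\rangle I=(I_p\otimes u_k)^TW_0(I_p\otimes u_k).\tag{8}$$

Comparing coefficients in (8) gives an LMI problem whose matrix variables $W_0$ and $W_1$ have dimensions $pn_k$ and $qn_k$.

**Corollary 4.** If (2) holds, then $d_k$ is nonincreasing and converges to $p_{\rm opt}$ in $[-\infty,\infty]$.

**Proof.** The polynomial matrices $T$ with $r$ columns and degree at most $k$ are exactly the matrices $X(I_r\otimes u_k)$ with constant $X$. Writing $W_0$ and $W_1$ in the form $X^TX$, we see that (8) is statement (b) of Theorem 3 with the factors of $S_0$ and $S_1$ restricted to degree at most $k$. The sets of feasible $y$ therefore increase with $k$, and by Theorem 3 their union is the feasible set of (1). ∎

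With the same monomials, the multiplier $S$ in (4) requires a matrix variable of dimension $pqn_k$ instead of $qn_k$. That larger relaxation is at least as tight for each fixed $k$, but under (2) both have the same limit.

## 6. REFERENCES

Averkov, G. (2013). Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$. *J. Optim. Theory Appl.* **158**, 410–418. arXiv:1201.4066.

Cimprič, J. (2011). Archimedean operator-theoretic Positivstellensätze. *J. Funct. Anal.* **260**, 3132–3145. arXiv:1011.4931.

Cimprič, J. (2015). Finsler's lemma for matrix polynomials. *Linear Algebra Appl.* **465**, 239–261. arXiv:1406.7442.

Hol, C.W.J. and C.W. Scherer (2005). Sum of squares relaxations for robust polynomial semi-definite programs. In: *Proc. 16th IFAC World Congress.* Prague.

Huang, L. (2024). On the complexity of matrix Putinar's Positivstellensätz. arXiv:2406.13980.

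Jacobi, T. (2001). A representation theorem for certain partially ordered commutative rings. *Math. Z.* **237**, 259–273.

Klep, I. and M. Schweighofer (2010). Pure states, positive matrix polynomials and sums of hermitian squares. *Indiana Univ. Math. J.* **59**, 857–874. arXiv:0907.2260.

Marshall, M. (2008). *Positive Polynomials and Sums of Squares.* Mathematical Surveys and Monographs 146. American Mathematical Society. Providence, RI.

Putinar, M. (1993). Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* **42**, 969–984.

Scherer, C.W. and C.W.J. Hol (2004). Asymptotically exact relaxations for robust LMI problems based on matrix-valued sum-of-squares. In: *Proc. MTNS 2004.* Leuven.

Scherer, C.W. and C.W.J. Hol (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* **107**, 189–211.

Schweighofer, M. (2005). Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* **15**, 805–825.

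Taveira Blomenhofer, A., S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
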